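# Convergence of adaptive discretization for unbounded semi-infinite programs is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** The lower-bounding procedure of Blankenship and Falk can fail for semi-infinite programs (SIPs) with an unbounded lower-level host set. [*Jungen, Djelassi and Mitsos. Math. Methods Oper. Res., 2022*] give sufficient conditions for convergence, to be checked a priori or at run time. We determine how far such criteria can be improved, for semialgebraic data, a compact upper-level host set, and a fixed semialgebraic rule for selecting subproblem solutions. With one upper-level variable and a nonconstant linear objective, convergence is decidable. With one variable and a polynomial objective, it is undecidable, although it can always be confirmed at run time. With two variables and a linear objective, it is $\Pi_2$-complete, so every sound run-time criterion misses convergent instances. The lower bounds can then tend to any left computably enumerable number in $(0,1]$, and hence to a noncomputable one, while the optimal value is 1. Our examples have polynomial data and a single unbounded variable, and every iterate and discretization point is the unique global solution of its subproblem.

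**Keywords—** semi-infinite programming, unbounded, adaptive discretization, undecidability

## 1 Introduction

We consider SIPs of the form

$$f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \forall y\in\mathcal Y\,[g(x,y)\le 0],\tag{SIP}$$

with $\mathcal X\subset\mathbb R^{n_x}$. The procedure of [4], which supplies the lower bounds in [14], replaces $\mathcal Y$ by a growing finite subset. For continuous functions and compact host sets, its bounds converge to $f^*$ if the lower-level problem is solved to a fixed relative accuracy [10].

Jungen, Djelassi and Mitsos [11] show that convergence can fail without compactness. They restore it by assuming equicontinuity of the generated constraints or boundedness of the generated points. They observe that these assumptions are hard to establish in advance, and they offer stronger criteria that can be checked before or during the run. Their counterexamples exploit ties between optimal solutions of a subproblem, and they suggest breaking lower-level ties by minimum norm.

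This leaves open whether a checkable criterion can be both necessary and sufficient, at least in the absence of ties. Semialgebraic data are a favorable setting for this question, since $f^*$ and every iterate can be computed exactly. For such data, compact $\mathcal X$, and a fixed semialgebraic selection rule, we obtain the following classification. Here $f^\infty$ is the limit of the lower bounds, and c.e. means computably enumerable.

| Upper level | Deciding $f^\infty=f^*$ | Finite values of $f^\infty$ |
|---|---|---|
| $n_x=1$, $f$ linear and nonconstant | decidable | algebraic |
| $n_x=1$ | $\Sigma_1$-complete | algebraic |
| $n_x=2$, even with $f$ linear | $\Pi_2$-complete | left-c.e.; all such numbers in $(0,1]$ occur |

Thus an exact a priori criterion exists in the first case, only an exact run-time criterion exists in the second, and neither exists in the third.

The negative results on this procedure that we know of are individual failing runs [10, 11] and exponential iteration counts [16]. For block Gauss–Seidel methods, [5] proves noncomputability results in the wider class of computable continuous functions.

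Our constructions have their closest relatives in dynamical systems. Piecewise affine maps of the plane simulate Turing machines [12], and the power of piecewise constant derivative systems climbs the arithmetical hierarchy with the dimension [2, 6]. For signal machines, Durand-Lose shows that forecasting an accumulation is $\Sigma_2$-complete [8] and characterizes accumulation times by computable enumerability [9]. These results suggested the form of Theorem 2. We also borrow Conway's arithmetic programs [7] and the idea of storing counters in clocks, c.f. [1]. In our examples the memory is the accumulated discretization, which is why one upper-level variable suffices.

In Section 2, we fix the setting and show how to realize prescribed cuts by a polynomial constraint. Section 3 contains the examples, and Section 4 the matching criteria. We conclude in Section 5. Appendix A supplies a program used in Section 3.

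## 2 Preliminaries

### 2.1 Notation, formulation and definitions

Let $g^*(x)=\sup_{y\in\mathcal Y}g(x,y)$ be the value of the lower-level problem (LLP), and let $\mathcal X^{\rm infeas}=\{x\in\mathcal X:g^*(x)>0\}$. We set $f^*=+\infty$ if (SIP) is infeasible.

**Definition 1** (*Lower-bounding procedure*) For $k=0,1,\dots$, compute a solution $x^k$ of

$$f^k=\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x,y^j)\le0\quad(0\le j<k).\tag{LBP}$$

If (LBP) is infeasible or $g^*(x^k)\le0$, terminate and put $f^\infty=f^*$. Otherwise, choose $y^k\in\mathcal Y$ with $g(x^k,y^k)>0$. For an infinite run, put $f^\infty=\lim f^k$. The procedure *converges* if $f^\infty=f^*$.

**Notation 1** (*Computability*) A property is $\Sigma_1$ if some algorithm halts exactly on the inputs that have it. It is $\Pi_2$ if it has the form $\forall i\,\exists j$ followed by a decidable condition. A real number is *left-c.e.* if it is the limit of a computable nondecreasing sequence of rationals. We write $W_e$ for the $e$-th c.e. set of positive integers.

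We use two facts from [15]. The property "$W_e$ is infinite" is $\Pi_2$-complete. By the recursion theorem, every total computable $h$ has an index $e$ with $W_{h(e)}=W_e$.

We also use effective quantifier elimination over the reals, and the facts that semialgebraic subsets of $\mathbb R$ are finite unions of points and intervals and that univariate semialgebraic functions have finitely many discontinuities [3].

### 2.2 Assumptions

All semialgebraic input data are given by formulas with rational coefficients.

**Assumption 1** (*Data*) $\mathcal X$, $\mathcal Y$, $f$ and $g$ are semialgebraic, $\mathcal X$ is compact, and $f$ and $g$ are continuous.

**Assumption 2** (*Selection rule*) $x^k$ is the lexicographically smallest solution of (LBP), and $y^k=y(x^k)$ for a given semialgebraic map $y:\mathcal X^{\rm infeas}\to\mathcal Y$ with $g(u,y(u))>0$.

An *instance* consists of data satisfying both assumptions. By quantifier elimination, its iterates and its optimal value, if finite, are computable algebraic quantities. The *cut* at an infeasible point $u$ is

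$$U(u)=\{x\in\mathcal X:g(x,y(u))>0\}.$$

Our examples belong to a narrower class, on which all exact solvers produce the same run.

**Definition 2** (*Tie-free polynomial instance*) An instance is *tie-free polynomial* if

1. $\mathcal X=[0,1]^{n_x}$ and $\mathcal Y=[0,1]^m\times[0,\infty)$ for some $m$;
2. $f$ and $g$ are polynomials with rational coefficients, and $g^*(x)=1-x_1$;
3. $y(u)$ is the unique global solution of (LLP) for every infeasible $u$;
4. every (LBP) in the run has a unique global solution.

The feasible set of such an instance is simply the face $x_1=1$. These instances satisfy all hypotheses of Theorem 1 in [11], except possibly the equicontinuity required in Assumption 6 there.

### 2.3 Realization of prescribed cuts

**Lemma 1** *Let $\mathcal X=[0,1]^{n_x}$ and let $K$ be an odd positive integer. For $u\in\mathcal X$, let $v_u$ be a polynomial in $x$ of bounded degree, with $v_u(u)=1$ and with coefficients semialgebraic in $u$. Then one can compute $\mathcal Y$, $g$ and $y(\cdot)$ as in items 1–3 of Definition 2 such that*

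$$U(u)=\{x\in\mathcal X: x_1<1,\ 0<v_u(x)<K+1\}.\tag{1}$$

*Proof* Let $\Gamma\subset\mathbb R^d$ be the set of pairs consisting of $u\in\mathcal X$ and the coefficient vector of $v_u$. We first parametrize $\Gamma$ bijectively by the zeros of a polynomial in $\mathcal Y$.

Embed $\Gamma$ in $[-1,1]^{d+1}$ by $w\mapsto\theta=(\theta_0,\theta')=(1,w)/(1+\|w\|^2)$, so that $w=\theta'/\theta_0$. Splitting the image by sign conditions writes it as a disjoint union of sets

$$\Gamma_j=\{\theta:e_j(\theta)=0,\ h_{j1}(\theta)>0,\dots,h_{jr}(\theta)>0\},\qquad j=1,\dots,J,$$

with rational polynomials $e_j,h_{ji}$. We may assume that $h_{j1}=\theta_0$ and that $|h_{ji}|\le1$ on the cube. Interpolation gives polynomials $e(\theta,z)$ and $h_i(\theta,z)$ that equal $e_j$ and $h_{ji}$ at $z=j$. For

$$y=(\theta,\zeta,z,\lambda)\in[-1,1]^{d+1}\times[0,1]^r\times[0,J]\times[0,\infty),$$

define

$$Q(y)=\prod_{j=1}^J(z-j)^2+e(\theta,z)^2+\sum_{i=1}^r(\zeta_i-h_i(\theta,z))^2+(\lambda\zeta_1\cdots\zeta_r-1)^2 .$$

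Then $Q(y)=0$ exactly if, for some $j$, we have $z=j$, $\theta\in\Gamma_j$, $\zeta_i=h_{ji}(\theta)$ and $\lambda=1/\prod_i\zeta_i$. Hence the polynomial map $P(y)=\lambda\zeta_2\cdots\zeta_r\theta'$ takes the zeros of $Q$ bijectively onto $\Gamma$. Rescale the bounded variables to $[0,1]$.

Second, write $P(y)=(u(y),a(y))$, and let $V(x,y)$ be the polynomial in $x$ with coefficient vector $a(y)$. Put

$$\Theta(v)=v\left(\frac{K+1-v}{K}\right)^K .$$

Since $K$ is odd, $\Theta$ is positive exactly on $(0,K+1)$. The inequality of arithmetic and geometric means gives $\Theta\le1=\Theta(1)$. Define

$$G=\Theta(V)-\frac{\|x-u(y)\|^2}{2n_x}\,\Theta(V)^2-Q(y),\qquad g=(1-x_1)\,G .$$

We have $G\le1$, and equality forces $Q(y)=0$ and $u(y)=x$. For each $x\in\mathcal X$, exactly one point $y=y(x)$ satisfies these two equations. It gives $G=1$ because $v_x(x)=1$. This proves the claims about (LLP).

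Finally, for $x,u\in\mathcal X$,

$$G(x,y(u))=\Theta(v_u(x))\left(1-\frac{\|x-u\|^2}{2n_x}\Theta(v_u(x))\right).$$

The second factor is at least $1/2$, which yields (1). □

The choice $v_u\equiv1$ removes every infeasible point. Both examples below use it for some infeasible $u$. In each of them, one suitable discretization point would therefore give the exact bound.

## 3 Examples of SIPs with undecidable convergence

### 3.1 Example with one upper-level variable

A FRACTRAN program is a list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and it halts if there is none. Whether a given program halts on a given input is $\Sigma_1$-complete [7].

**Theorem 1** *From a FRACTRAN program and its input, one can compute a tie-free polynomial instance with $n_x=1$ and $f^*>0$ such that the procedure terminates if the program halts, and $f^\infty=0$ otherwise.*

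*Proof* The integer of the program will be encoded by the objective value. One family of cuts tracks its residue, and a second family performs the multiplication.

*1. The program.* Let $M\ge2$ be a common multiple of the denominators. The applicable fraction depends only on the residue modulo $M$. Multiplying the input and all fractions by $M+1$ changes no residue along the computation. We thus obtain an equivalent iteration, starting at some $N_0\ge2$. If the current integer $N$ has residue $r$, then either $r$ is *halting*, or $N$ is replaced by the integer $a_rN$, where $a_r>1$ is rational.

*2. The objective.* Let $L=2M+1$ and

$$f(x)=\kappa\prod_{j=1}^L\left(x-\frac{j}{L+1}\right),\qquad\kappa>0.$$

Then $f^*=f(1)=-f(0)>0$. For $j<(L+1)x<j+1$, we have

$$|f(x)|<\kappa\, j!\,(L-j)!\,(L+1)^{-L}\le|f(0)|.$$

So $x^0=0$ is the unique minimizer on $[0,1]$.

The roots of $f$ are simple. For a large integer $\kappa$, there are therefore $2M$ disjoint closed intervals in $(0,1)$ on which $f'\neq0$ and which $f$ maps onto $[-1,0]$. Call them *lanes*, and label them $T_r$ and $A_r$ for the residues $r$. On each lane we use the coordinate $\tau=-1/f\in[1,\infty]$. Let $\xi_\ell(\tau)$ be the point of lane $\ell$ with coordinate $\tau$.

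*3. The cuts.* Give every lane $A_r$ the initial *threshold* $N_0+\frac12$. Give $T_r$ the least integer that is at least $N_0$ and has residue $r$. With these thresholds $\theta_\ell$, put

$$\pi_0(x)=\prod_\ell(x-\xi_\ell(\theta_\ell))(x-\xi_\ell(\infty)).$$

This polynomial is positive except on the parts $\tau\ge\theta_\ell$ of the lanes.

For a point $u$ of a lane with coordinate $2\le\tau<\infty$, assign *targets* $F_\ell$ as follows.

- If $u\in T_r$, then $T_r$ has target $\tau+M$, and each $A_{r'}$ with $r'\ne r$ has target $\tau+\frac34$.
- If $u\in A_r$ and $r$ is not halting, then every $A_{r'}$ has target $a_r(\tau-\frac12)+\frac12$.

In these cases put

$$\pi_u(x)=-\prod_{\ell\text{ with a target}}(x-\xi_\ell(1))(x-\xi_\ell(F_\ell)).$$

This polynomial is positive exactly on the parts of these lanes with coordinate in $(1,F_\ell)$, which include $u$. Let $v_u=\pi_u/\pi_u(u)$ wherever $\pi_u$ has been defined, including $u=0$. Let $v_u\equiv1$ elsewhere.

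*4. The constant $K$.* We claim that $v_u(x)$ has a computable upper bound on $\{(u,x):f(x)\ge f(u)\}$. This is clear for $u=0$ and for $v_u\equiv1$.

In the other cases, the lane of $u$ has the largest target $F$. Put $\Delta=1/\tau-1/F>0$. Choose positive constants with $c_1\le|f'|\le c_2$ on the lanes and with distance at least $c_3$ between lanes. If $f(x)\ge f(u)$ and $\pi_u(x)>0$, then $x$ lies in a lane $\ell$ with coordinate in $[\tau,F_\ell)$. Thus $|x-\xi_\ell(F_\ell)|\le\Delta/c_1$, and all other factors have modulus at most 1. Consequently,

$$\pi_u(x)\le\frac{\Delta}{c_1},\qquad \pi_u(u)\ge\frac{\Delta}{c_2}\cdot\frac1{2c_2}\cdot c_3^{4M},$$

where the second estimate uses $\tau\ge2$. The claim follows.

Apply Lemma 1 with $K$ above this bound. Every feasible point $x$ of the $k$-th (LBP) satisfies $f(x)\ge f(x^k)$. Hence the cut at $x^k$ removes exactly those remaining points $x<1$ with $v_{x^k}(x)>0$.

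*5. The run.* After the first cut, the feasible set of (LBP) consists of $x=1$ and the parts $\tau\ge\theta_\ell$ of the lanes. The next iterate lies at the smallest threshold. If it assigns targets, its cut replaces $\theta_\ell$ by $\max\{\theta_\ell,F_\ell\}$ in the lanes concerned.

Suppose that every $A_r$ has threshold $N+\frac12$, and that the $T_r$ have thresholds $n,\dots,n+M-1$, matched to their residues, for an integer $2\le n\le N$. This holds initially with $n=N=N_0$.

The next iterates lie in the $T$-lanes, at $\tau=n,n+1,\dots,N$. Those with $\tau<N$ do not change the $A$-lanes. Let $r$ be the residue of $N$. The iterate at $\tau=N$ lifts every $A_{r'}$ with $r'\ne r$ to $N+\frac34$. The following iterate therefore lies in $A_r$, at $\tau=N+\frac12$. Each of these minimizers is unique.

If $r$ is halting, the cut leaves only $x=1$, and the procedure terminates. Otherwise, all $A$-lanes move to $a_rN+\frac12$. Our supposition then holds again, with $N+1$ and $a_rN$ in place of $n$ and $N$. If the program never halts, $\tau\to\infty$ and $f^k\to0$. □

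The sharpened assumptions of [11] are themselves undecidable. Assumption 6 there requires that for every $\varepsilon>0$ there is a $\delta>0$ with $|g(x^k,y^k)-g(x,y^k)|<\varepsilon$ for all infeasible $x^k$ and $x$ at distance less than $\delta$. Assumption 11 lets $x$ range over $\mathcal X$. We read Assumption 12 as boundedness of $\{y^k\}$.

**Corollary 1** *Each of Assumptions 6, 11 and 12 of [11] is undecidable for tie-free polynomial instances with $n_x=1$.*

*Proof* Consider the instances of Theorem 1. All three assumptions hold for a finite run. In an infinite run, $g(x^k,y^k)=1-x^k$ is bounded away from zero. Moreover, $g(x^l,y^k)\le0$ for $l>k$, and some such pairs $x^k,x^l$ are arbitrarily close. So Assumptions 6 and 11 fail. Assumption 12 fails too, since it implies the other two by uniform continuity on compact sets. □

### 3.2 Example with two upper-level variables and a linear objective

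With a second variable, cuts can store data independently of the objective value. We use the following machine model.

**Definition 3** (*Comparison machine*) A comparison machine has finitely many integer registers $n_i\ge5$ and instructions $q=1,\dots,L$. Each instruction has a left side $(q,-1)$ and a right side $(q,+1)$. A side $(q,\epsilon)$ names a register $i(q,\epsilon)$ and one of two actions:

- *raise:* add 2 to this register and stay at $q$;
- *jump:* go to a specified instruction $q'$. A jump is either *plain* or *marked*.

The two registers of an instruction have different parity. A step selects the side with the smaller register and performs its action.

Let $\nu_j$ be the value of the selected register at the $j$-th jump. The machine is *admissible* if its first step is a jump from the side $(1,-1)$, it jumps infinitely often, and

$$2\nu_{j+1}^2\le\nu_j^4\qquad\text{for all }j.\tag{2}$$

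**Proposition 1** *From an admissible machine, one can compute a tie-free polynomial instance with $n_x=2$, linear $f$ and $f^*=1$ such that*

$$1-f^\infty=(1-t_1)\prod_{j\ge1}(1-\delta_j-\varepsilon_j).\tag{3}$$

*Here $\delta_j=\nu_j^{-1}$ for marked jumps and $\delta_j=\nu_j^{-2}$ for plain jumps. The numbers $t_1\in[0,\nu_1^{-2}]$ and $\varepsilon_j\in[0,\nu_j^{-4}]$ are rationals computable from the machine and $j$.*

*Proof* Let $f(x)=x_1+\nu_1^{-2}x_2$. Its unique minimizer on the square is the origin, and its minimum on the face $x_1=1$ is 1. We use the coordinates $t=f(x)$ and $s=(L+1)x_2$. Points with $t<1$ have $x_1<1$. A register vector $n$ is represented by the set

$$S(n)=\bigcup_{q=1}^L\left[q-\frac1{n_{i(q,-1)}},\ q+\frac1{n_{i(q,+1)}}\right].$$

Put $\varphi(s)=(s^2-\frac14)^2/(L+1)^4$, so that $0\le\varphi\le1$ for $|s|\le L$. This function decreases strictly in $|s|$ for $|s|\le\frac15$, and it exceeds $\varphi(0)$ for $|s|\ge\frac45$. Hence the unique minimizer of $\varphi(s-q)$ on $S(n)$ is the endpoint of the $q$-th interval that is farther from $q$. This endpoint corresponds to the side that instruction $q$ selects.

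*1. The cuts.* We define polynomials $\pi_u(t',s')$ in three cases.

(a) If $u$ is the origin, let $\pi_u$ be the monic polynomial in $s'$ whose roots are the $2L$ endpoints of the initial set $S(n)$. It is positive exactly off that set.

In the other two cases, $u=(t,s)$ satisfies $t<1$ and $s=q+\epsilon\sigma$, for a side $(q,\epsilon)$ and $0<\sigma\le\frac15$.

(b) If this side jumps to $q'$, let $\delta=\sigma$ for a marked jump and $\delta=\sigma^2$ for a plain one. Put

$$\psi_u(s')=t+(1-t)\bigl(\delta+\sigma^4\varphi(s'-q')\bigr),\qquad\pi_u=\psi_u(s')-t'.$$

(c) If this side raises register $i$, let $\sigma^+=\sigma/(1+2\sigma)$ and

$$\pi_u=-\prod_{(p,\epsilon'):\ i(p,\epsilon')=i}(s'-p-\epsilon'\sigma^+)(s'-p-\epsilon'/3).$$

This polynomial is positive exactly on the disjoint open intervals between $p+\epsilon'\sigma^+$ and $p+\epsilon'/3$.

In each case $\pi_u(u)>0$, and we put $v_u=\pi_u/\pi_u(u)$. Elsewhere we put $v_u\equiv1$. Apply Lemma 1 with $K=(8L+8)^{2L}+1$.

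*2. The invariant.* We show that after the first cut, each iteration performs one machine step. More precisely, the feasible points of (LBP) with $t<1$ form the set

$$\{(t,s):s\in S(n),\ \psi(s)\le t<1\},\tag{4}$$

where $n$ is the current register vector and $\psi<1$. Moreover, $\psi$ has a unique minimizer on $S(n)$, at the endpoint corresponding to the side selected next. The solution of (LBP) is then unique, and $1/\sigma$ is the value of the selected register.

In case (a), $\pi_u\le(L+1)^{2L}$ and $\pi_u(u)\ge(4/5)^{2L}$, so $v_u\le K$. The first cut thus produces (4) with $\psi_0(s)=\nu_1^{-2}s/(L+1)$. Its minimizer is the left endpoint of the first interval, as required.

*3. A raise.* Let $u$ be the iterate, so that $\sigma=1/n_i$ and $\sigma^+=1/(n_i+2)$. A point of (4) with $\pi_u>0$ lies within $\sigma-\sigma^+$ of a root in the $s$-direction. There are at most $2L$ linear factors, so at such a point

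$$\pi_u\le(\sigma-\sigma^+)(L+1)^{2L}.$$

At $u$, one factor has modulus $\sigma-\sigma^+$ and the others have modulus at least $\frac18$. Hence $v_u\le K$ on (4). By (1), the cut replaces $1/n_i$ by $1/(n_i+2)$ at every side that names register $i$. It leaves $\psi$ unchanged. Since the first step is a jump, $\psi$ is an increasing affine function of $\varphi(s-q)$, and the invariant is preserved.

*4. A jump.* On (4) we have $t'\ge t$. Therefore

$$\pi_u\le(1-t)(\delta+\sigma^4)\le2\pi_u(u),$$

and the cut replaces $\psi$ by $\max\{\psi,\psi_u\}$. Since $\delta+\sigma^4\le\frac12$, we have $\psi_u<1$. It remains to show $\psi_u\ge\psi$.

Let $t_j$ be the objective value at the $j$-th jump, and let $\psi_j$ be the function it creates. For the first jump, $\psi_1\ge\nu_1^{-2}\ge\psi_0$. The iterate at jump $j+1$ lies on the graph of $\psi_j$, so

$$t_{j+1}=t_j+(1-t_j)(\delta_j+\varepsilon_j)\tag{5}$$

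with a computable rational $\varepsilon_j\in[0,\nu_j^{-4}]$. In particular, $1-t_{j+1}\ge(1-t_j)/2$. Using (2), we obtain

$$\psi_{j+1}\ge t_{j+1}+\frac{1-t_j}{2\nu_{j+1}^2}\ge t_{j+1}+\frac{1-t_j}{\nu_j^4}\ge\psi_j .$$

This proves the invariant. The $t_j$ form a subsequence of the nondecreasing lower bounds, so (5) gives (3). □

Marked jumps let a program control how far the lower bound advances. The following lemma is proved in Appendix A.

**Lemma 2** *From an index $e$ and a rational $\eta>0$, one can compute an admissible machine whose instance satisfies*

$$-\ln(1-f^\infty)=\frac{\ln2}{2}\sum_{w\in W_e}\frac1w+R(e,\eta),\tag{6}$$

*where both sides may be infinite. Here $|R(e,\eta)|\le\eta$, and $R(e,\eta)$ can be computed to any precision from $e$ and $\eta$.*

**Theorem 2** *Consider tie-free polynomial instances with $n_x=2$, linear $f$ and $f^*=1$.*

*(a) Deciding convergence is $\Pi_2$-hard.*

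*(b) Every left-c.e. number $\omega\in(0,1]$ equals $f^\infty$ for such an instance.*

*Proof* (a) Given $e$, compute an index of $\{w\ge1:|W_e|\ge w\}$ and apply Lemma 2 with $\eta=1$. This set contains all positive integers if $W_e$ is infinite, and it is finite otherwise. By (6), $f^\infty=1$ exactly if $W_e$ is infinite.

(b) Part (a) covers $\omega=1$. Otherwise, $T=-\ln(1-\omega)$ is positive and left-c.e. Fix a rational $\eta\in(0,T)$. From $e$ we can compute a nondecreasing rational sequence $r_1,r_2,\dots$ with limit

$$\Omega_e=\frac{2\,(T-R(e,\eta))}{\ln2}>0 .$$

Go through $w=1,2,\dots$, and accept $w$ if $1/w$ plus the reciprocals of the numbers accepted so far is at most $r_w$. The accepted reciprocals sum to at most $\Omega_e$. If their sum were smaller, every large $w$ would be accepted, contradicting the divergence of the harmonic series.

We can thus compute an index $h(e)$ with $\sum_{w\in W_{h(e)}}1/w=\Omega_e$. By the recursion theorem, some $e$ satisfies $W_e=W_{h(e)}$. For this $e$, (6) reads $-\ln(1-f^\infty)=T$. □

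For example, $f^\infty$ can be the noncomputable number $\sum_{w\in H}2^{-w}$, where $H$ is the halting set.

## 4 Matching convergence criteria

The examples cannot be made harder in their respective dimensions.

**Theorem 3** *Let Assumptions 1 and 2 hold.*

*(a) For every $n_x$, convergence is a $\Pi_2$ property, and $f^\infty$ is left-c.e. if it is finite.*

*(b) For $n_x=1$, convergence is a $\Sigma_1$ property, and $f^\infty$ is algebraic if it is finite.*

*(c) For $n_x=1$ and nonconstant linear $f$, convergence is decidable.*

*Proof* (a) The $f^k$ are computable and nondecreasing. Convergence means that for every rational $c<f^*$, there is an iteration $k$ at which the procedure terminates or $f^k>c$.

(b) On $\mathcal X^{\rm infeas}$, define

$$\rho(u)=\min\{1,\operatorname{dist}(u,\mathcal X\setminus U(u))\}.$$

This function is semialgebraic, and it is positive because $g$ is continuous. Let $B$ be the set of limits of sequences $u_j\in\mathcal X^{\rm infeas}$ with $\rho(u_j)\to0$. Every point of $B$ is a boundary point of $\mathcal X^{\rm infeas}$ or a discontinuity of $\rho$. So $B$ is finite. By quantifier elimination, it is a computable set of algebraic numbers.

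In an infinite run, some subsequence $x^{k_j}$ converges. Later iterates avoid earlier cuts, so $\rho(x^{k_j})\le|x^{k_j}-x^{k_{j+1}}|\to0$. Hence $f^\infty\in f(B)$. It follows that the procedure converges exactly if it terminates or some $f^k$ exceeds all elements of $f(B)$ that are smaller than $f^*$. This can be tested in each iteration.

(c) After an affine substitution, $f(x)=x$. By (b), it suffices to show that failure is also $\Sigma_1$.

Say that an infeasible $u$ *spares* $b$ if $U(u)$ misses some interval $(b-\varepsilon,b)$. Let $C_k$ be the statement that there is a $b$ such that

- $x^k<b<f^*$ and $[x^k,b)\subseteq\mathcal X^{\rm infeas}$, and
- every $u\in\{x^0,\dots,x^{k-1}\}\cup[x^k,b)$ spares $b$.

Quantifier elimination decides $C_k$.

Suppose that $C_k$ holds and that $x^k,\dots,x^l\in[x^k,b)$. Then $x^l$ is infeasible, and the finitely many cuts made so far leave an interval $(b-\varepsilon,b)$ untouched. Thus $x^{l+1}\in[x^k,b)$. By induction, $f^\infty\le b<f^*$.

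Conversely, suppose that the procedure fails. Then the iterates increase strictly to some $b<f^*$. Every iterate spares $b$, since otherwise its cut, being semialgebraic, would contain an interval $(b-\varepsilon,b)$ and hence later iterates. The semialgebraic set of infeasible points that spare $b$ therefore accumulates at $b$ from the left. So it contains an interval $(b-\varepsilon,b)$, and $C_k$ holds for large $k$. □

Theorems 1 to 3 establish the table in Section 1. To interpret it, call a *criterion* any algorithm that receives an instance, may run the procedure for as long as it likes, and may eventually accept. It is *sound* if it accepts only convergent instances.

**Corollary 2** *Under Assumptions 1 and 2, some sound criterion accepts all convergent instances with $n_x=1$, but no such criterion halts on every instance. No sound criterion accepts all convergent tie-free polynomial instances with $n_x=2$ and linear $f$.*

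*Proof* The first statement follows from Theorems 3(b) and 1. The second follows from Theorem 2(a), because a $\Pi_2$-complete property is not $\Sigma_1$. □

## 5 Conclusion and outlook

For semialgebraic SIPs with compact $\mathcal X$ and a fixed semialgebraic selection rule, we determined when the sufficient conditions of [11] can be replaced by an exact, checkable one. A single missing bound on a lower-level variable makes convergence undecidable with one upper-level variable. With two, convergence cannot always be confirmed even at run time. Tie-breaking, including the minimum-norm rule, does not affect the examples.

The hardness results concern the unmodified procedure with exactly solved subproblems. The degree of $g$ and the number of bounded lower-level variables depend on the encoded program, and the examples have no SIP-Slater point. We leave open whether the classification persists for small degree or in the presence of a Slater point.

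## A Proof of Lemma 2

*1. Variables.* We represent an integer variable $A\ge3$ by two registers with values $2A-1$ and $2A$. One variable $C$ is the *clock*. Three operations are available.

- *Increment $A$.* Use two instructions, each naming the two registers of $A$. In the first, the odd side raises and the even side jumps to the second. In the second, the even side raises and the odd side jumps onward. The registers end at $2A+1$ and $2A+2$.
- *Test $A\le B$.* Put the odd register of $A$ on the left and the even register of $B$ on the right, and let both sides jump.
- *Mark.* Test $C\le C$ and declare the left jump marked. It has $\nu=2C-1$.

All other jumps are plain.

A *counter* is a difference $A-B\ge0$ of two variables reserved for it. It is increased by incrementing $A$, decreased by incrementing $B$, and tested for zero by $A\le B$. A *tick* increments every variable once, with $C$ last, and so preserves all counters. Only ticks change $C$.

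*2. The program.* Counter machines simulate Turing machines effectively [13]. From $e$, construct a counter machine $E$ that runs forever and announces each $w\in W_e$ exactly once. It does so by placing $w$ in an output counter $p$, which it expects to find empty when it resumes.

Add counters $p'$, $c$ and $c'$. All variables start at an integer $N$ chosen below, except that the first variable of $c$ starts at $2N$. Thus $c=C=N$, and the other counters are zero.

Begin with a plain test $C\le C$ as instruction 1. Then run $E$, following each of its steps by a tick and an increase of $c$. This maintains $c=C$. When $w$ is announced, repeat the following until $c=0$:

1. Tick, decrease $c$ by 1, and increase $c'$ by 2.
2. Decrease $p$ by 1 and increase $p'$ by 1.
3. If $p=0$, mark and exchange the names $p$ and $p'$.

Afterwards, exchange the names $c$ and $c'$. Empty $p$ and $p'$ one unit at a time, following each decrease by a tick and an increase of $c$. Then resume $E$. The exchanges of names are stored in the finite control.

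If the loop starts with $C=n$, it ends with $C=2n$, and the exchange restores $c=C$. Its marks occur at the clock values $n+iw$ for $1\le i\le\lfloor n/w\rfloor$.

*3. Admissibility.* At any step, let $C$ denote half the even register of the clock. The program ticks forever and performs boundedly many operations between ticks. So at most $\Lambda_0$ jumps occur at each clock value, where $\Lambda_0$ is computable from $e$ and independent of $N$.

Every increment contains a jump. Hence all registers lie between $C$ and $\Lambda C$, where $\Lambda=2\Lambda_0+6$. Let $C_j$ be the clock value at jump $j$, so that $C_{j+1}\le C_j+1$. For $N\ge3\Lambda$,

$$2\nu_{j+1}^2\le8\Lambda^2C_j^2\le C_j^4\le\nu_j^4,$$

and the machine is admissible.

*4. The limit.* For $0\le z\le\frac12$, we have $z\le-\ln(1-z)\le z+z^2$. It follows that

$$-\ln(1-\delta_j-\varepsilon_j)=\begin{cases}\dfrac1{2C_j}+\beta_j,&\text{jump }j\text{ marked},\\[2mm] \beta_j,&\text{jump }j\text{ plain},\end{cases}\qquad 0\le\beta_j\le\frac3{C_j^2}.$$

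For an announcement of $w$ at clock value $n$, comparison with the integral over $[0,n/w]$ gives

$$\sum_{i=1}^{\lfloor n/w\rfloor}\frac1{2(n+iw)}=\frac{\ln2}{2w}-\gamma_w,\qquad0\le\gamma_w\le\frac1{2n}.$$

Taking logarithms in (3), we obtain (6) with

$$R=-\ln(1-t_1)+\sum_j\beta_j-\sum_{w\in W_e}\gamma_w .$$

The clock at least doubles between announcements. Hence the terms of the two series that belong to clock values at least $D$ have total modulus at most $(6\Lambda+1)/D$. The finitely many earlier terms can be found by running the machine, so $R$ is computable to any precision.

Finally, $-\ln(1-t_1)\le1/N$, and therefore $|R|\le(6\Lambda+2)/N$. Choosing $N=\lceil\max\{3\Lambda,(6\Lambda+2)/\eta\}\rceil$ completes the proof. □
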